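# Buyer-Optimal Learning with Costly Goods: The Buyer's Share of the Value of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with constant production costs sells $n$ goods to a buyer with additive, bounded values. A designer chooses what the buyer privately learns, and the seller responds with an optimal mechanism. We ask how much of the social value of information the buyer can keep. If values are independent, he can keep a share $1/e$ for every $n$, with the seller optimally pricing each good separately. For independent values in $[0,1]$, we determine all attainable payoffs up to $O(\sqrt{n\log n})$, which shows that $1/e$ is sharp. With iid values and a common cost inside their range, buyer-optimal consumer surplus per good therefore has a positive limit, although the limit is known to be zero when production is free. For iid values with a positive density, we also find the second-order term. With correlated values, the worst-case share is at least an absolute constant for exchangeable priors with a common cost, and it is of exact order $1/n$ in general.

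## 1. Introduction

Can information protect a buyer from a seller of very many goods? When the goods cost nothing to produce, Deb and Roesler (2021; henceforth DR) show that it cannot. For exchangeable priors, their buyer-optimal signal leads to pure bundling, makes trade efficient and minimizes profit. Yet with additive iid values, consumer surplus per good falls to zero as the number of goods grows.

In their model it is efficient to trade everything, whatever the buyer learns. Once production is costly, information also determines *which* goods are worth producing. We call the resulting gain in first-best surplus the *value of information*, denote it by $\Delta$, and ask how much of it the buyer can keep.

With many independent goods, one would expect him to keep almost none. The seller can offer every good at cost and charge an entry fee just below the buyer's expected gain (Armstrong, 1999). This takes nearly everything from a fully informed buyer, an uninformed buyer, and a buyer who receives an independent signal about each good.

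Our main result, Theorem 1, shows that the buyer nevertheless keeps the share $1/e$. For independent values and every $n$, there is a signal under which separate sales is an optimal mechanism and consumer surplus is exactly $\Delta/e$. For values in $[0,1]$, no signal improves on this by more than $O(\sqrt{n\log n})$, and we describe all attainable payoffs to the same precision. With many iid goods and a common cost inside the range of values, the conclusions above are thus all reversed. Consumer surplus per good does not vanish, pure bundling is suboptimal, trade is inefficient, and profit is not minimized.

The reason is that the law of large numbers says nothing about *how well informed* the buyer is. Our signal recommends a set of goods and privately tells him how reliable the recommendations are. Reliability scales his gain from choosing among the goods, but it does not affect the distribution of the set he chooses. The seller therefore cannot screen it by quantity, and it does not average out.

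Theorem 2 gives the second-order term for iid values with a positive density. It is of order $\sqrt n$ if the cost is at least the mean value, and of order $\sqrt{n\log n}$ otherwise. At zero cost, it gives the exact rate in DR's limit theorem.

Theorem 3 drops independence. For arbitrary priors, the buyer's worst-case share lies between $1/(2en)$ and $1/n$. Exchangeability, together with a common cost, restores a share that does not depend on $n$.

### Related Literature

Roesler and Szentes (2017) derive buyer-optimal learning for one good, and their online appendix allows the cost to exceed the value. Kartik and Zhong (2023) treat one good with interdependent values. For many goods, the closest paper is DR, whose robustness result Che and Zhong (2021) extend beyond exchangeable priors. Pernoud and Yang (2026) study a simultaneous-move game with one-dimensional linear signals. They also discuss high costs and a buyer who moves first, and they characterize optimal mechanisms for types on a line segment. We know of no earlier bounds on the buyer's share of $\Delta$ with many goods and unrestricted signals.

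The number $1/e$ and the frontier $p\log(1/p)$ come from Condorelli and Szentes (2020, 2022), where the distribution of the value of a single good can be chosen freely. Our buyer's values are exogenous. Theorem 1 shows that learning about many costly goods gives him the same freedom over his gain from choice, and that multi-good mechanisms do not help the seller against it.

We borrow several tools. These are virtual values (Myerson, 1981), truth-or-noise signals (Lewis and Sappington, 1994), the optimality of separate sales for suitable comonotone types (Carroll, 2017), and bundles from which goods can be returned at cost (Ma and Simchi-Levi, 2021). Private information about dispersion appears in Courty and Li (2000). Armstrong (1999) shows that a common factor in tastes obstructs full extraction, and our signal creates such a factor from independent tastes. A rate analogous to Theorem 2(2) appears in Frick, Iijima and Ishii (2024), where the seller's data become rich.

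## 2. The Model

A seller offers $n\ge1$ goods to one buyer. She incurs a cost $c_i\ge 0$ if she delivers good $i$. Both players are risk neutral. We write $y^+=\max\{y,0\}$ and $y^-=(-y)^+$.

**Type Space:** The buyer's values $\theta\in\mathbb R^n_+$ are additive and drawn from a commonly known prior with bounded support. The *net values* are $x_i=\theta_i-c_i$, with means $m_i=\mathbb E x_i$.

**Signals:** The buyer privately observes a random variable jointly distributed with $x$. His *estimate* $s$ is the conditional expectation of $x$ given this signal.

**Value of Information:** Let $W(s)=\sum_i s_i^+$. The maximal surplus without information is $\pi_0=W(m)$. The value of information is
$$\Delta=\mathbb E W(x)-\pi_0=\sum_i\delta_i,\qquad \delta_i=\mathbb E x_i^+-m_i^+=\min\{\mathbb E x_i^+,\mathbb E x_i^-\}.$$

**Mechanism:** A mechanism is a compact menu of pairs $(q,t)\in[0,1]^n\times\mathbb R$ that contains $(0,0)$. Here $q_i$ is the probability of receiving good $i$, and $t$ is the *markup*, the payment less the expected cost. The buyer obtains $U(s)=\max_{(q,t)}(s\cdot q-t)$ and breaks ties in the seller's favor.

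**Outcome:** An outcome is a signal together with a mechanism that maximizes profit given that signal. Its payoffs are the consumer surplus $u=\mathbb E U(s)$ and the profit $\pi=\mathbb E t$. They satisfy
$$u\geq 0,\qquad u+\pi\le \mathbb EW(s)\le\pi_0+\Delta .$$
The *buyer-optimal surplus* $CS^*$ is the supremum of $u$ over all outcomes.

### 2.1. Discussion of the model

This is the additive case of DR's model, with costs added and no restriction to exchangeable priors. Menus are without loss: replacing a mechanism by the closure of the set of chosen options, together with $(0,0)$, preserves $U$ and does not lower profit. An optimal mechanism exists for every signal (Balder, 1996). As in DR, an outcome may use any optimal mechanism, so our upper bounds apply to all of them.

## 3. The buyer-optimal outcome with independent values

Consider the set of payoff pairs
$$\mathcal R=\big\{(\xi\Delta,\ \pi_0+p\Delta)\ :\ 0\le p\le1,\ \ 0\le \xi\le p\log(1/p)\big\},$$
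with the convention that $p\log(1/p)=0$ at $p=0$.

**Theorem 1.** *Suppose the values are independent.*

1. *Every pair in $\mathcal R$ is the payoff of an outcome in which the seller posts a separate price for each good. In particular, $CS^*\ge\Delta/e$.*
2. *If the values lie in $[0,1]$, the payoff of every outcome is within $\sqrt{2n\log n}+4$, in each coordinate, of a pair in $\mathcal R$. In particular, $CS^*\le \Delta/e+\sqrt{2n\log n}+4$.*

To describe what the buyer must learn, let $N_0=\{i:m_i>0\}$ be the *default bundle*, which is efficient when he learns nothing. Write $W=X_0+Y$, where
$$X_0(s)=\sum_{i\in N_0}s_i,\qquad Y(s)=\sum_{i\in N_0}s_i^-+\sum_{i\notin N_0}s_i^+ .$$
Thus $Y$ is the buyer's *gain from choice*. We have $\mathbb EX_0(s)=\pi_0$ under every signal, and $\mathbb EY(x)=\Delta$.

Because $X_0$ is linear, it concentrates under every signal when there are many independent goods. Because $Y$ is only convex, concentration bounds it from above but not from below. At zero cost, $Y$ vanishes.

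**Corollary 1.** *Suppose the values are iid on $[0,1]$, the cost is common, and $\delta_1>0$. Then $CS^*/n\to\delta_1/e$. Along any sequence of outcomes with $u/n\to\delta_1/e$:*

1. *Profit per good tends to $m_1^++\delta_1/e$, and the surplus lost per good relative to the first best tends to $(1-2/e)\delta_1$.*
2. *$Y(s)/\Delta$ converges in distribution to $\min\{1,1/(ev)\}$, where $v$ is uniform on $[0,1]$.*

The proof is in the appendix. By part (2), the distribution of the gain from choice is asymptotically unique.

Pure bundling, even at a random price, earns at most $\mathbb E(\sum_ix_i)^+\le nm_1^++\sqrt n$. By part (1), it is therefore suboptimal in these outcomes for large $n$. An uninformative signal holds the seller to $nm_1^+$. So her profit also exceeds her min-max profit, and hence every informationally robust guarantee, by an amount linear in $n$.

**Example.** Let the values be iid uniform on $[0,1]$, with cost $1/2$. The buyer privately learns $\tau=\min\{1,1/(ev)\}$, where $v$ is uniform. For each good he is told whether its value exceeds $1/2$, and each message is independently correct with probability $(1+\tau)/2$. His expected value for each good is then $1/2\pm\tau/4$. The seller can do no better than to charge $1/2+1/(4e)$ per good. Each player receives $1/(8e)$ per good, for every $n$.

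### 3.1. Proof of Theorem 1

We first record the envelope formula along a curve of estimates.

**Lemma 1.** *Let $s:[0,1]\to\mathbb R^n$ be Lipschitz, and let $(q(v),t(v))$ be the option that $s(v)$ chooses from some menu. Then $\frac{d}{dv}U(s(v))=s'(v)\cdot q(v)$ almost everywhere, and*
$$\int_0^1 t(v)\,dv=\int_0^1 (vs(v))'\cdot q(v)\,dv-U(s(1))\le\int_0^1W\big((vs(v))'\big)\,dv. \tag{1}$$

*Proof.* The Lipschitz function $w\mapsto U(s(w))$ lies above $w\mapsto s(w)\cdot q(v)-t(v)$ and touches it at $w=v$. This gives the derivative. Integration by parts gives $\int U(s(v))\,dv=U(s(1))-\int vs'\cdot q\,dv$. Now use $t=s\cdot q-U$ and $U\ge0$. ∎

*Proof of Theorem 1.*

**Step 1: Every pair in $\mathcal R$ is attained.** For $p=0$, reveal nothing and post the markups $m_i^+$.

For $p>0$, choose $\beta\in[p,1]$ with $\xi=p\log(\beta/p)$. Let $v$ be uniform on $[0,1]$ and independent of $x$, and put $\tau(v)=\min\{\beta,p/v\}$. Then $v\tau(v)$ is nondecreasing, $\tau\ge\tau(1)=p$, and $\mathbb E\tau=p+\xi$.

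The buyer observes $v$. He learns nothing about goods with $\delta_i=0$. For every other good, $\rho_i=\Pr(x_i>0)$ lies in $(0,1)$, and he observes a recommendation $r_i\in\{0,1\}$. It equals $\mathbf 1\{x_i>0\}$ with probability $\lambda_i(v)$, and otherwise it is an independent Bernoulli$(\rho_i)$ draw. Given $v$, these randomizations are independent across goods. Choose $\lambda_i(v)$ so that
$$\mathbb E[x_ir_i\mid v]=\lambda_i\,\mathbb Ex_i^++(1-\lambda_i)\rho_im_i=m_i^++\tau(v)\delta_i .$$
This is possible because $\rho_im_i\le m_i^++\tau\delta_i\le\mathbb Ex_i^+$.

Given $v$, the pairs $(x_i,r_i)$ are independent and $\Pr(r_i=1\mid v)=\rho_i$. Hence the vector $r$ is independent of $v$, and
$$s_i=\frac{m_i^++\tau(v)\delta_i}{\rho_i}\ \text{ if } r_i=1,\qquad s_i=-\frac{m_i^-+\tau(v)\delta_i}{1-\rho_i}\ \text{ if }r_i=0 .$$

Apply Lemma 1 conditionally on $r$. The function $vs_i(v)$ is nondecreasing if $r_i=1$ and nonincreasing if $r_i=0$. So good $i$ contributes $r_i(m_i^++p\delta_i)/\rho_i$ to the right side of (1). A good with $\delta_i=0$ contributes $m_i^+$. Averaging over $r$ shows that no mechanism earns more than $\pi_0+p\Delta$.

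Now post the markup $(m_i^++p\delta_i)/\rho_i$ for each good with $\delta_i>0$, and the markup $m_i^+$ for the others. Among the former, the buyer purchases exactly the recommended goods. Profit is $\pi_0+p\Delta$, so these prices are optimal. Consumer surplus is $(\mathbb E\tau-p)\Delta=\xi\Delta$.

**Step 2: Every outcome is close to $\mathcal R$.** Fix an outcome. For any $P\in\mathbb R$ and $y\ge0$, the seller could offer the default bundle at markup $P$ and every bundle at markup $P+y$. A buyer with $X_0(s)\ge P$ then pays a markup of at least $P+y\mathbf 1\{Y(s)\ge y\}$. Any other buyer pays at least $P-P^+$. Therefore
$$\pi\ \ge\ P+y\Pr(Y(s)\ge y)-(P^++y)\Pr(X_0(s)<P). \tag{2}$$

Since values lie in $[0,1]$, we have $\pi_0\le n$ and $0\le Y\le n$. Each of $X_0(x)$ and $Y(x)$ is a sum of at most $n$ independent terms with ranges of length at most one. For $\lambda\ge0$, the functions $e^{-\lambda X_0}$ and $e^{\lambda Y}$ are convex. Jensen's inequality and Hoeffding's lemma thus bound both $\mathbb Ee^{\lambda(\pi_0-X_0(s))}$ and $\mathbb Ee^{\lambda(Y(s)-\Delta)}$ by $e^{n\lambda^2/8}$. With $\eta=\sqrt{(n\log n)/2}$ and $\lambda=4\eta/n$, Markov's inequality gives
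$$\Pr(X_0(s)<\pi_0-\eta)\le 1/n,\qquad \Pr(Y(s)>\Delta+\eta)\le1/n. \tag{3}$$

Put $\hat\pi=\pi-\pi_0+\eta+2$ and $\hat\Delta=\Delta+\eta+2$. Taking $P=\pi_0-\eta$ and $y\in[0,n]$ in (2) yields
$$y\Pr(Y(s)\ge y)\le\hat\pi. \tag{4}$$
In particular $\hat\pi\ge0$, so (4) also holds for $y>n$. Moreover $p:=\hat\pi/\hat\Delta$ lies in $[0,1]$. By (3) and (4),
$$\mathbb EY(s)\le\int_0^{\hat\Delta}\min\{1,\hat\pi/y\}\,dy+1=\hat\pi+\hat\Delta\,p\log(1/p)+1 .$$
Since $u\le\pi_0+\mathbb EY(s)-\pi$, we obtain
$$u\le\hat\Delta\, p\log(1/p)+\eta+3\le\Delta\, p\log(1/p)+2\eta+4 .$$
Finally, $\pi=\pi_0+p\Delta-(1-p)(\eta+2)$ and $2\eta=\sqrt{2n\log n}$. ∎

### 3.2. Comparative statics

We next determine how fast the average surplus $CS_n=CS^*/n$ approaches its limit. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma=\phi(\Phi^{-1}(1-1/e))\approx0.377$.

**Theorem 2.** *Suppose the values are iid with a positive density on $[0,1]$, mean $\mu$ and variance $\sigma^2$. Let the common cost be $c\in[0,1)$, and put $\delta=\delta_1$ and $\sigma_+^2=\operatorname{Var}((\theta_1-c)^+)$.*

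1. *If $c\ge\mu$, then $CS_n=\delta/e+(\gamma\sigma_++o(1))/\sqrt n$.*
2. *If $c<\mu$, then $CS_n=\delta/e+(\sigma+o(1))\sqrt{(\log n)/n}$.*

At $c=0$, DR's Theorem 2 shows that $CS_n\to0$. Part (2) sharpens this to $CS_n\sim\sigma\sqrt{(\log n)/n}$.

The two corrections come from opposite ends of the distribution. When the cost is high, the designer gives the most reliable recommendations to the buyers with the most to gain, which raises the top of the Pareto distribution. When the cost is low, the default bundle is so profitable that the seller is unwilling to lose even a small group of buyers. Giving such a group bad news about that bundle lowers the price for everyone. The proof is in the appendix.

## 4. The buyer's share with correlated values

In Theorem 1, independence ensures that a recommendation about one good says nothing about the others. Without it, the seller can use some goods to screen the buyer's information about the rest. Our last result measures how much this can cost him.

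**Theorem 3.**

1. *If the prior is exchangeable and the cost is common, then $CS^*\ge\Delta/6216$.*
2. *For every prior and all costs, $CS^*\ge\max_i\delta_i/(2e)\ge\Delta/(2en)$.*
3. *For every $n$ and $\varepsilon>0$, there are a two-point prior and a common cost for which $\pi_0=0$, $\Delta>0$ and $CS^*\le(1+\varepsilon)\Delta/n$.*

We have not optimized the constant in part (1). In part (3), $\Delta$ is the entire first-best surplus.

We need one more class of signals. Let $X=\sum_ix_i$, and let $T_k$ be the sum of the $k$ largest $x_i$. A *symmetric label* is a random variable whose conditional distribution given $x$ is unchanged when $x$ is permuted.

**Lemma 2.** *Let $x$ be exchangeable, let $J$ be a symmetric label, and put $D=\mathbb E[X\mid J]$. Let $k\in\{1,\dots,n\}$ and $a$ be functions of $J$ with $D^+\le a\le\mathbb E[T_k\mid J]$. Then there is a signal $(J,S)$ such that, given $J$, the set $S$ is a uniformly distributed set of $k$ goods, and*
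$$s_i=a/k\ge0\ \text{ for } i\in S,\qquad s_i=(D-a)/(n-k)\le0\ \text{ for }i\notin S .$$

*Proof.* With probability $\lambda(J)$, let $S$ consist of the $k$ best goods, with ties broken uniformly. Otherwise draw $S$ uniformly at random. Given $J$, the vector $x$ is exchangeable. So $S$ is uniform, $s$ is constant on $S$ and on its complement, and $\sum_is_i=D$. Also,
$$\sum_{i\in S}s_i=\lambda\,\mathbb E[T_k\mid J]+(1-\lambda)kD/n .$$
Since $kD/n\le D^+$, some $\lambda\in[0,1]$ makes this equal to $a$. ∎

*Proof of Theorem 3(1).* Assume $\Delta>0$. Write $C=CS^*$, $\bar m=\mathbb EX$ and $\nu=\min\{\mathbb EX^+,\mathbb EX^-\}$. We build a signal under which the seller can profit substantially from the buyer's choice among goods, but only by leaving him rents.

**Step 1: Signals about the grand bundle.** If the buyer sees only a symmetric label, all coordinates of $s$ are equal. The seller then faces the one-good problem with net value $X$. Theorem 1(1), applied to that good, gives
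$$\nu\le eC. \tag{5}$$

Next, suppose $\bar m>0$. Let $D=\mathbb E[X\mid J]$ for a symmetric label $J$. We claim that
$$P\Pr(D<P)\le r\qquad\text{whenever } r>C\text{ and }P=(\bar m-r)^+. \tag{6}$$
Suppose not, so that $P=\bar m-r>0$. Enlarge $\{D<P\}$ by a random part of its complement to obtain an event $L$ with $\mathbb E[X\mid L]=P$, and reveal only whether $L$ occurred. A posted price is optimal for one good. Selling only to the high type earns $\bar m-P\Pr(L)<\bar m-r=P$. So the markup $P$ is optimal, and it leaves the buyer $r>C$, a contradiction.

**Step 2: Grouping buyers by quantity.** Put $z=x$ if $\bar m\le0$, and $z=-x$ otherwise. Then $\mathbb EW(z)=\Delta$ and $\mathbb E(\sum_iz_i)^+=\nu$.

Let $K$ be the number of positive $z_i$. Put $J_0=\lfloor\log_2K\rfloor$, with a separate null label when $K=0$. For the integers $j$ with $f_j:=\Pr(J_0=j)>0$, let $V_j=\mathbb E[W(z)\mathbf 1\{J_0=j\}]>0$.

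Take the greatest convex minorant of the origin and the points $(\sum_{l\le j}f_l,\sum_{l\le j}V_l)$. Let $\alpha_j$ be its slope on the interval that corresponds to $j$. These slopes are positive and nondecreasing, and $\sum_j\alpha_jf_j=\Delta$.

The contact points of the minorant divide the indices into blocks with a constant slope $\alpha$. On each initial segment of a block we have $\sum V_l\ge\alpha\sum f_l$, with equality on the whole block. Hence $g_j:=V_j/\alpha_j$ satisfies $\sum_{l\le j}g_l\ge\sum_{l\le j}f_l$, with equal totals. So there is a randomized function $J_1\le J_0$ of $J_0$, null when $J_0$ is null, with $\Pr(J_1=j)=g_j$.

Let $J$ be $J_0$ or $J_1$ according to a fair coin. Put
$$w_j=\Pr(J=j)=\frac{f_j+g_j}{2},\qquad h_j=\frac{\alpha_j}{6},\qquad D_j=\mathbb E\Big[\sum_i z_i\ \Big|\ J=j\Big].$$
The sum of the $2^j$ largest $z_i$ is nonnegative on $\{J=j\}$, and it is at least $W(z)/2$ on $\{J_0=j\}$. Its conditional mean given $J=j$ is therefore at least $V_j/(4w_j)$. This is at least $h_j$ when $g_j\ge f_j/2$.

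Call $j$ *active* if $g_j\ge f_j/2$ and $D_j<h_j$. Indices with $g_j<f_j/2$ account for at most half of $\sum_jV_j=\Delta$. Every index has $w_jh_j\ge V_j/12$. By Jensen's inequality, indices with $D_j\ge h_j$ contribute at most $\nu$ to $\sum_jw_jh_j$. Thus
$$h:=\sum_{j\text{ active}}w_jh_j\ \ge\ \frac{\Delta}{24}-\nu. \tag{7}$$

**Step 3: The signal and an upper bound on profit.** The buyer observes $J$ and an independent uniform $v$. If $J=j$ is active, he also receives the set $S$ from Lemma 2, applied to $z$ and the label $(J,v)$, with
$$k=2^j,\qquad a=D_j^++(1-v)(h_j-D_j^+).$$
Take an optimal mechanism for this signal, with profit $\pi$.

Condition on an active $j$ and on $S$. Then $v$ is uniform and $s(v)$ is affine. Put $y(v)=-s'(v)\cdot q(v)$, so that $|y|\le h_j$. The function $U(s(v))$ is convex and nonnegative, with derivative $-y$. Hence $U(s(v))\ge\int_v^1y^+$. Conditional consumer surplus is therefore at least
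$$\int_0^1vy^+(v)\,dv\ \ge\ \frac{1}{2h_j}\Big(\int_0^1y^+\Big)^2,$$
where the inequality uses $0\le y^+\le h_j$. Set $y=0$ for all other labels. The Cauchy–Schwarz inequality then gives $\mathbb Ey^+\le\sqrt{2hC}$.

For every label, $t\le s(v)\cdot q=s(1)\cdot q+(1-v)y$. All coordinates of $s(1)$ have the same weak sign, so $s(1)\cdot q\le(\mathbb E[X\mid J])^+$. Since $\mathbb EX^+=\bar m^++\nu$, we get
$$\pi\le\bar m^++\nu+\sqrt{2hC}. \tag{8}$$

**Step 4: A lower bound on profit.** Consider the tariff that, for each $j$, offers any $2^j$ goods at markup $h_j/4$. Let $\hat U\ge0$ and $\hat t\ge0$ be the utility and markup of a buyer who evaluates this tariff by his estimate of $z$.

If $j$ is active and $v<1/2$, then $a>h_j/2$. Choosing $S$ yields $a-h_j/4>a/2>h_j/4$, while any smaller option yields at most $a/2$. The markups are nondecreasing in $j$, so both $\hat U$ and $\hat t$ are at least $h_j/4$. Hence $\mathbb E\min\{\hat U,\hat t\}\ge h/8$. If $\bar m\le0$, offering the tariff shows that $\pi\ge h/8$.

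If $\bar m>0$, take $r$ and $P$ as in (6), and let $D=\mathbb E[X\mid J]=\sum_i s_i$. Offer the grand bundle at markup $P$, with the right to *remove* goods at the markups of the tariff. The buyer pays $P+\hat t$ unless $\hat U<P-D$. In either case he pays at least
$$P\,\mathbf 1\{D\ge P\}+\min\{\hat U,\hat t\}-(P-D)^+ .$$
By (6), the first term has mean at least $\bar m-2r$, and $\mathbb E(P-D)^+\le r+\mathbb ED^-\le r+\nu$. Letting $r\downarrow C$, we conclude that for either sign of $\bar m$,
$$\pi\ge\bar m^++h/8-3C-\nu. \tag{9}$$

Combining (5), (8) and (9) gives $h/8\le9C+\sqrt{2hC}$. Since $9/256+\sqrt2/16<1/8$, this forces $h\le256C$. By (5) and (7), $\Delta\le24(h+\nu)\le6216\,C$. ∎

*Proof of Theorem 3(2).* Fix $i$ with $\delta_i>0$, and consider signals that depend only on whether $x_i>0$. The estimates lie on a line $\ell(y)=\ell(0)+yd$, which we parametrize by its $i$th coordinate. The slope of the convex function $\omega(y)=W(\ell(y))$ jumps by at least one at zero. After reversing the orientation of the line if necessary, we have $\omega'(0+)\ge1/2$.

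Let $y_L<0<y_H$ be the two estimates obtained when the event is revealed. Let $\rho$ be the probability of $y_H$, and let $\bar y$ be the mean. Both $\rho y_H$ and $(1-\rho)|y_L|$ are at least $\delta_i$. Every distribution on $[y_L,y_H]$ with mean $\bar y$ is induced by some signal.

Put $y_0=\bar y^+$. Then $\rho(y_H-y_0)\ge\delta_i$. This is immediate if $\bar y\le0$, and otherwise the left side equals $(1-\rho)\rho y_H+\rho(1-\rho)|y_L|$.

With probability $1-g$, let the estimate be $y_L$. With probability $g$, let it be
$$y(v)=y_0+(y_H-y_0)\min\{1,1/(ev)\},\qquad v\text{ uniform}.$$
The mean condition determines $g\in(\rho,1)$. Write $y_1=y(1)$.

If type $y_L$ receives $q^L$, then $U(\ell(y_1))\ge(y_1-y_L)(d\cdot q^L)^+$. Also, $(vy(v))'$ equals $y_H$ for $v<1/e$ and $y_0$ for $v>1/e$. By the equality in (1), profit is at most
$$(1-g)\,\ell(y_L)\cdot q^L-g(y_1-y_L)(d\cdot q^L)^++g\Big[\tfrac1e\,\omega(y_H)+\big(1-\tfrac1e\big)\omega(y_0)\Big]. \tag{10}$$

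An allocation that is efficient at $\ell(y)$ has $d\cdot q\in\partial\omega(y)$. Choose $q^H$ efficient at $\ell(y_H)$, and choose $q^0$ efficient at $\ell(y_0)$ with $d\cdot q^0=\omega'(y_0+)$. Then $d\cdot q^H\ge d\cdot q^0\ge1/2$. Choose $q^L$ to maximize (10). We may take $d\cdot q^L\le d\cdot q^0$, because otherwise an allocation efficient at $\ell(y_L)$ does at least as well.

Price these three allocations so that:

- type $y_L$ gets zero from $q^L$;
- type $y_1$ gets $(y_1-y_L)(d\cdot q^L)^+$ from $q^0$;
- type $y_H$ is indifferent between $q^0$ and $q^H$.

Because the slopes are ordered, $q^L$ is a best choice for $y_L$, $q^0$ for the types in $[y_1,y_H)$, and $q^H$ for $y_H$. This menu attains (10) and is therefore optimal. Each type $y\ge y_1$ receives at least $(y-y_1)/2$. Hence $u\ge g(y_H-y_0)/(2e)\ge\delta_i/(2e)$. ∎

*Proof of Theorem 3(3).* Fix $M>1$ and let $c=M^n$. With probability $1-1/M$, every $x_i$ equals $1$. Otherwise $x_i=1-M^i$ for all $i$. Then $m_i\le0$, so $\pi_0=0$ and $\Delta=n(1-1/M)$.

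Write $|q|=\sum_iq_i$ and $R(q)=\sum_iM^iq_i$. A buyer who assigns probability $y$ to the second state values $q$ at $|q|-yR(q)$.

Take any outcome and any option $(q,t)$ in its menu. The shifted allocation $(q_2,\dots,q_n,0)$ has $R$-value at most $R(q)/M$. Move it along the segment toward $(1,\dots,1)$ until its $R$-value equals $R(q)/M$, and call the result $\tilde q$. Then $|\tilde q|\ge|q|-1$. Define $\tilde t$ by $|\tilde q|-\tilde t=(|q|-t)/M$.

This transformation is continuous and fixes $(0,0)$. It divides every type's utility from every option by $M$, so the image of each type's choice remains a best choice. For that option,
$$\tilde t-t=|\tilde q|-|q|+(1-1/M)(|q|-t)\ \ge\ -1+(1-1/M)\,U(s).$$
The original menu is optimal, so taking expectations gives $u\le M/(M-1)$. Hence $CS^*/\Delta\le (M/(M-1))^2/n$, and it suffices to take $M$ large. ∎

## 5. Concluding remarks

When goods are costly, a buyer's private knowledge of how well informed he is survives the law of large numbers. With independent values it secures him $1/e$ of the value of information, and with many iid goods he can do essentially no better.

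We have not found the exact buyer-optimal outcome for finite $n$. We do not know whether $CS_n$ remains decreasing when the cost is positive, or what the best constant is for exchangeable priors. Our results also assume additive values, so the case of DR's bundle-specific weights $\kappa_b$ remains open.

## Appendix A. Proofs omitted from the text

*Proof of Corollary 1.* The limit of $CS^*/n$ follows from Theorem 1. If $u/n\to\delta_1/e$, the number $p$ in Step 2 of that theorem's proof satisfies $p\log(1/p)\to1/e$. Hence $p\to1/e$, which gives part (1).

For part (2), let $Q_n(y)=\Pr(Y(s)\ge y\Delta)$ and $Q(y)=\min\{1,1/(ey)\}\mathbf 1\{y\le1\}$. By (3) and (4), $\limsup_n Q_n(y)\le Q(y)$ for every $y>0$. The $Q_n$ are bounded by one and vanish beyond $1/\delta_1$, so $\int_0^\infty(Q_n-Q)^+\to0$. On the other hand,
$$\int_0^\infty Q_n=\frac{\mathbb EY(s)}\Delta\ge\frac{u+\pi-\pi_0}\Delta\to\frac2e=\int_0^\infty Q .$$
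Thus $\int_0^\infty|Q_n-Q|\to0$, which implies convergence in distribution. ∎

*Proof of Theorem 2.* We use two standard results.

- *Harris's (1960) inequality:* bounded nondecreasing functions of independent variables have nonnegative covariance.
- *Moderate deviations* (Dembo and Zeitouni, 1998, Theorem 3.7.1): for bounded iid summands with variance $\sigma^2>0$, if $r/\sqrt n\to\infty$ and $r/n\to0$, then $\log\Pr(X\le\mathbb EX-r)\sim-r^2/(2n\sigma^2)$.

Throughout, $n$ is large, $\bar m=n(\mu-c)$ and $A=W(x)$.

**Step 1: Upper bounds.** Let $P\le n$ and $\beta\in[0,n]$. Average (2) over $y\in[\beta/e,\beta]$ with density $1/y$, or take $y=0$ if $\beta=0$. The average of $y\Pr(Y(s)\ge y)$ is at least $\mathbb E\min\{Y(s),\beta\}-\beta/e$. Using $u\le\pi_0+\mathbb EY(s)-\pi$ and Jensen's inequality, we get
$$u\le\pi_0-P+\beta/e+\mathbb E(Y(x)-\beta)^++2n\Pr(X_0(s)<P). \tag{11}$$

If $c\ge\mu$, then $X_0=0$ and $Y(x)=A$. The only atom of $A$ is at zero, and its mass tends to zero. So we can choose $\beta$ such that $H=\{A\ge\beta\}$ has probability $1/e$. With $P=0$, (11) becomes
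$$u\le\mathbb E[A\mathbf 1_H]=n\delta/e+\gamma\sigma_+\sqrt n+o(\sqrt n). \tag{12}$$
The equality follows from the central limit theorem and uniform integrability.

If $c<\mu$, then $X_0(x)=X$ and $\pi_0=\bar m$. Take $r=\sigma\sqrt{n\log n}$, $P=\bar m-r$ and $\lambda=r/(n\sigma^2)$. Markov's and Jensen's inequalities give
$$\Pr(X_0(s)<P)\le\exp\big(-\lambda r+n\lambda^2\sigma^2/2+O(n\lambda^3)\big)=O(n^{-1/2}).$$
With $\beta=n\delta$, (11) yields $u\le n\delta/e+r+O(\sqrt n)$.

**Step 2: A class of outcomes.** Let $k=\lceil n\Pr(x_1>0)\rceil$ and $T=T_k$. We first show that
$$\mathbb E|A-T|=o(\sqrt n). \tag{13}$$
If $c=0$, then $T=A=X$. Otherwise, let $K$ be the number of positive $x_i$, and let $x_{(k)}$ be the $k$th largest. Then $0\le A-T\le|K-k|\,|x_{(k)}|$ and $\mathbb E(K-k)^2=O(n)$. Since the density is positive, the bounded variable $x_{(k)}$ tends to zero in probability. The Cauchy–Schwarz inequality gives (13).

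Now let $E$ be a permutation-invariant event, and let $w:[0,1]\to[0,1]$ have integral $\Pr(E)$. Draw $v$ with density proportional to $w$ on $E$, and proportional to $1-w$ off $E$. Then $v$ is a uniformly distributed symmetric label with $\Pr(E\mid v)=w(v)$.

Put $D(v)=\mathbb E[X\mid v]$. Suppose that $a(v)$ and $b(v)=a(v)-D(v)$ are Lipschitz and satisfy
$$va(v)\text{ and }vb(v)\text{ are nondecreasing},\qquad a(1)\le a(v)\le\mathbb E[T\mid v]. \tag{14}$$
Then $a,b\ge0$, so Lemma 2 applies. Conditionally on $S$, Lemma 1 bounds profit by $\int(va)'=a(1)$. Offering any $k$ goods at markup $a(1)$ attains this bound. Therefore
$$CS^*\ge\int_0^1a(v)\,dv-a(1). \tag{15}$$

**Step 3: The lower bound for $c\ge\mu$.** Take $E=H$. Let $a_1,D_1$ be the conditional means of $T,X$ given $H$, and let $a_0,D_0$ be those given $H^c$. By (12) and (13),
$$a_1=n\delta+e\gamma\sigma_+\sqrt n+o(\sqrt n),\qquad0<a_1-a_0=O(\sqrt n).$$
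Harris's inequality gives $D_0\le\bar m\le D_1$, so $D_0\le0$. Also $D_1\le\bar m+O(\sqrt n)<a_1$. Set
$$a(v)=\min\{a_1,p/v\},\qquad w(v)=\frac{(a(v)-a_0)^+}{a_1-a_0}.$$
The function $w$ equals one for $v\le p/a_1$ and zero for $v\ge p/a_0$. By continuity, some $p\in[a_0/e,a_1/e]$ gives $\int w=1/e$.

We verify (14). First, $a$ is nonincreasing and $\mathbb E[T\mid v]=\max\{a(v),a_0\}$. For $v\le p/a_1$, both $a$ and $b$ are positive constants. For $v\ge p/a_1$, we have $va(v)=p$, while
$$vD(v)=vD_0+\frac{D_1-D_0}{a_1-a_0}\,(p-a_0v)^+$$
is nonincreasing.

So (15) gives $CS^*\ge p\log(a_1/p)$. This equals $a_1/e-O(1)$, because $p/a_1=1/e+O(n^{-1/2})$ and $y\log(1/y)$ is stationary at $1/e$. It matches (12).

**Step 4: The lower bound for $c<\mu$.** Fix $\kappa\in(0,1)$ and take $E=\{X\le\bar m-\kappa\sigma\sqrt{n\log n}\}$. Its probability is $\zeta=n^{-\kappa^2/2+o(1)}$. Let $D_0=\mathbb E[X\mid E]$ and $D_1=\mathbb E[X\mid E^c]$.

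Hoeffding's inequality gives $\Pr(X\le\bar m-\sqrt{n\log n})\le n^{-2}$. Hence
$$\kappa\sigma\sqrt{n\log n}\le\bar m-D_0\le\sqrt{n\log n}+\frac1{n\zeta}.$$
It follows that $D_1-D_0=(\bar m-D_0)/(1-\zeta)=o(n\zeta)$.

Let $w(v)=(v-1+2\zeta)^+/(2\zeta)$. Then $D$ is nonincreasing, $D(1)=D_0$, and
$$(vD)'\ge D_0-\frac{D_1-D_0}{2\zeta}>0 .$$

The variable $T-X$ is minus the sum of the $n-k$ smallest $x_i$, so it is nonincreasing in $x$. By Harris's inequality, $\mathbb E[T-X\mid v]\ge\beta:=\mathbb E[T-X\mid E^c]$ for all $v$. The variable $A-X=\sum_ix_i^-$ has mean $n\delta$ and variance $O(n)$, so (13) gives $\beta\ge n\delta-O(\sqrt n)$. Moreover, $\beta>0$ if $c>0$, and $\beta=0$ if $c=0$.

Thus $b(v)=\beta\min\{1,1/(ev)\}$ and $a=D+b$ satisfy (14). By (15),
$$CS^*\ge\bar m-D_0+\beta/e\ge n\delta/e+\kappa\sigma\sqrt{n\log n}-O(\sqrt n).$$
Since $\kappa<1$ is arbitrary, this matches Step 1. ∎
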